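# How Much Greedier? A Sharp Batch-Size Threshold for Sparse Subspace Clustering in Heavy Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Huang, Li, Liu and Gau proposed sparse subspace clustering with generalized orthogonal matching pursuit (GOMP), which selects a batch of neighbors in each iteration. They left open whether this provably reduces the angle of deviation (AoD) of the residual from the true subspace, and how large the batch should be. We answer both questions under heavy noise. For $d$-dimensional subspaces of $\mathbb R^n$ and a noise level $\sigma$ between $(n/d)^{1/4}$ and $(n/d)^{1/2}$, the critical batch size is $d\sigma^2$, up to subpolynomial factors. Below it, and in particular for orthogonal matching pursuit (OMP), the selected neighbors are true no more often than random ones. Above it, the AoD *decreases*: each iteration multiplies the signal part of the residual by an explicit factor of order $\log n$. With a doubling schedule the true neighbor rate then tends to one after order $\log n/\log\log n$ iterations, and this order is necessary. For fixed $d$, a constant batch size yields exact clustering up to the optimal noise exponent $1/2$, compared with $1/4$ in earlier guarantees for sparse neighbor selection.**

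## I. Introduction

### A. Motivation

Subspace clustering seeks the partition $\mathcal Y=\mathcal Y_1\cup\dots\cup\mathcal Y_L$ of $N$ points in $\mathbb R^n$, where $\mathcal Y_\ell$ consists of noisy samples from an unknown $d$-dimensional subspace $\mathcal S_\ell$. Sparse subspace clustering (SSC) [2] selects a short list of neighbors for every point and partitions the resulting graph. The list may come from the Lasso, from OMP [3], or from a single thresholding of correlations [4].

Wu et al. [1] advocated GOMP [5], which takes $p$ neighbors per iteration. Their argument concerns the AoD [6], the angle between the residual and the true subspace. Iterations tend to increase this angle, so fewer iterations should be better. They supported this view with simulations and a comparison of two probability lower bounds. The analysis of the AoD, and the choice of the batch size in each iteration, were posed as open problems.

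Existing guarantees give little reason to expect a large difference between these methods. In the semi-random model [7], with unit-norm signals and noise of norm about $\sigma$, the results for OMP and GOMP [8], [1] and the Lasso analysis [9] concern bounded $\sigma$. Up to logarithms, the Lasso is also known to tolerate $\sigma\approx n^{1/4}/\sqrt d$ [10], and thresholding tolerates $\sigma\approx(n/d)^{1/4}$ [4]. The exponent $1/4$ has a simple cause. The inner product of two points in one cluster has a signal part of order $1/\sqrt d$ and a noise part of order $\sigma^2/\sqrt n$.

We show that GOMP passes this barrier, whereas OMP and thresholding do not.

### B. Paper Contributions

1. We determine the AoD of GOMP in heavy noise for batches larger than $d\sigma^2$. Its cotangent is multiplied by about $2\log(N/k)$ in each iteration, where $k$ is the current length of the list (Theorem 3.1).
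2. We give a batch schedule whose true neighbor rate tends to one for noise up to $(n/d)^{1/2}$, at any affinity bounded away from one (Theorem 3.2). For fixed $d$ and disjoint subspaces we obtain exact clustering (Theorem 3.3).
3. We prove a matching converse. With batches smaller than $d\sigma^2$, or with fewer than $c\log n/\log\log n$ iterations, the true neighbor rate is that of random guessing (Theorem 3.4).

These results concern neighbor selection from the raw data. Methods that estimate subspaces globally, such as projection onto principal components [11] or $K$-subspaces [12], form a different family, and we claim no advantage over them. Indeed, Theorem 3.1 shows that GOMP carries out such a projection implicitly.

Three earlier ideas enter the proofs. The effect of selection on covariances goes back to Pearson [13]. Decoupling by an auxiliary run of the algorithm appears in [14], [8]. Conditioning on earlier iterations is familiar from message passing [15].

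Section II describes the algorithm and the mechanism. Section III states the theorems, Section IV proves them, and Section V concludes. Auxiliary lemmas are proved in the appendix.

## II. SSC-GOMP in Heavy Noise

### A. Batch Schedules

A *schedule* is a sequence of batch sizes $p_1,p_2,\dots$, with partial sums $k_m$. Table I gives the neighbor selection step of [1] with a prescribed schedule. OMP is the case $p_m\equiv1$, and a single iteration is thresholding.

Table I. GOMP neighbor selection for the point $y_i$.

| Start from $r_0=y_i$ and $\Lambda_0=\emptyset$. For $m=1,2,\dots$ |
|---|
| 1. Form $\Lambda_m$ by adding the $p_m$ indices $j\notin\Lambda_{m-1}\cup\{i\}$ with the largest $\lvert\langle y_j,r_{m-1}\rangle\rvert$. |
| 2. Let $r_m$ be the component of $y_i$ orthogonal to $\mathrm{span}\{y_j:j\in\Lambda_m\}$. |

Let $P_\ell$ be the orthogonal projection onto $\mathcal S_\ell$. For $y_i\in\mathcal Y_\ell$, the AoD $\phi_m$ is defined by

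$$\cot\phi_m=\|P_\ell r_m\|\,/\,\|(I-P_\ell)r_m\|.$$

A neighbor of $y_i$ is *true* if it belongs to the same cluster. The *true neighbor rate* (TNR) is the fraction of true neighbors in the final lists of all $N$ points.

### B. Why Can a Large Batch Reduce the AoD?

The following heuristic is made rigorous in Section IV. After normalization, the correlation of $y_j$ with the residual is roughly $g_j+\langle w_j,\beta\rangle$. Here $g_j$ is standard Gaussian noise, $w_j$ is the signal part of $y_j$, with covariance $\Sigma$, and $\beta$ is the signal part of the residual. Initially $\|\beta\|\approx\sqrt{n/d}/\sigma^2$ is tiny, so the first batch is almost random.

The projection step replaces $\beta$ by a ridge regression of $-g_j$ on $w_j$ over the selected points, with ridge parameter $d\sigma^2$. Although $g_j$ and $w_j$ are independent, selection makes them correlated. Among the selected points, the mean of $w_jg_j$ is about $\Gamma\Sigma\beta$ with $\Gamma\approx2\log(N/k)$, while the mean of $w_jw_j^T$ stays near $\Sigma$. A batch much larger than $d\sigma^2$ therefore produces

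$$\beta\longmapsto-\Gamma\beta .$$

Thus the projection overshoots. Since $\Sigma$ cancels, the direction of the signal is preserved. Small batches correct the selection bias as it arises, and this amplification is lost.

## III. Theoretical Results

Throughout, $n\to\infty$, and the other parameters may depend on $n$. We write $a\lll b$ if $a\le n^{-\epsilon}b$ for some fixed $\epsilon>0$. The notation $\tilde O$ hides a fixed power of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every fixed $A$. Positive constants $c,C$ may depend on the constants and exponents in the hypotheses.

***Assumption 1:*** We have $y_j=x_j+e_j$, where $x_j$ is uniform on the unit sphere of its subspace and $e_j\sim\mathcal N(0,\sigma^2I/n)$. All these vectors are independent. □

***Assumption 2:*** The number $L\ge2$ is fixed and $N\le n^{O(1)}$. For a fixed $c_0>0$, the proportions $\pi_\ell=|\mathcal Y_\ell|/N$ are at least $c_0$, the affinities $\|P_\ell P_{\ell'}\|_F/\sqrt d$, $\ell\ne\ell'$, are at most $1-c_0$, and the nonzero eigenvalues of $\sum_\ell P_\ell$ are at least $c_0$. □

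***Assumption 3:*** The noise is heavy: $\sqrt{n/d}\lll\sigma^2\lll n/d$. □

***Assumption 4:*** The schedule is deterministic, and its total length $K$ satisfies $K\lll\min(n,N)$. □

The geometric conditions in Assumption 2 hold for every fixed arrangement of distinct subspaces, including intersecting ones. They also allow $d$ to grow as a power of $n$. Assumptions 1–4 are in force from now on.

Let $P$ be the projection onto $\mathcal W=\mathcal S_1+\dots+\mathcal S_L$. Let $\varphi$ and $Q$ be the standard Gaussian density and upper tail. Define $T(k)$ by $2NQ(T(k))=k$, and put

$$\Gamma(k)=\frac{T(k)\varphi(T(k))}{Q(T(k))}=2\log\frac Nk-\log\log n+O(1)\qquad(1\le k\lll N),\tag{3.1}$$

$$p_*=d\sigma^2,\qquad G_m=\prod_{l=1}^m\Gamma(k_l),\qquad B_m=G_m\frac{\sqrt{n/d}}{\sigma^2}.\tag{3.2}$$

The number $B_m$ will be the signal-to-noise ratio of a correlation with $r_m$.

***Theorem 3.1 (Law of the AoD):*** Suppose that $p_1\ggg p_*$, that $\theta=\min_{m\le M}p_m/k_m\ge1/\log n$, and that $B_M\log^{0.1}n=o(\theta)$. Then there is $\epsilon>0$ such that, w.o.p., for every point $y_i$ and every $m\le M$,

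$$\big\|(-1)^mG_m^{-1}Pr_m-x_i\big\|\le n^{-\epsilon}+CB_m\log^{0.1}n,\tag{3.3}$$

$$\cot\phi_m=(1+o(1))\,G_m/\sigma .\tag{3.4}$$

*[Proof]:* See Section IV-B. □

The theorem covers constant batch sizes, for which $\theta=1/M$, until $B_M$ is within a power of $\log n$ of one. At that stage the residual can identify true neighbors.

***Theorem 3.2 (Recovery Rate):*** Let $p_*\lll p_0\lll\min(n,N)$. There are integers

$$p=p_0\,n^{o(1)},\qquad M=(1+o(1))\frac{\log(\sigma^2\sqrt{d/n})}{\log\log n},$$

determined by $(n,N,d,\sigma,p_0)$, such that the schedule

$$k_m=2^{m-1}p\quad(1\le m\le M),\qquad k_{M+1}=\lceil\log n\rceil\,k_M$$

gives $\mathbb E[\mathrm{TNR}]\to1$. All its batch sizes are $p_0n^{o(1)}$.

*[Proof]:* See Section IV-C. □

If the early batches are used only to amplify the residual, false edges can be avoided altogether.

***Theorem 3.3 (Exact Clustering):*** Let $d\ge2$ be fixed, and suppose $\|P_\ell P_{\ell'}\|\le1-c_0$ for $\ell\ne\ell'$. Run GOMP with any constant batch size $p$ satisfying $p_*\lll p\lll\min(n,N)$. Let $M$ be the first index with $B_M\ge\log^{-3}n$. Join every point to its $q=\lceil MpB_M\rceil$ strongest selections in iteration $M+1$. Then, w.o.p., the connected components of this graph are exactly $\mathcal Y_1,\dots,\mathcal Y_L$.

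*[Proof]:* See Section IV-D. □

For $N\ge n$, this covers the whole range $n^{1/4}\lll\sigma\lll n^{1/2}$. The exponent $1/2$ is optimal. Indeed, the law of any data point is within total variation distance $\sqrt n/(2\sigma)$ of pure noise, so for $\sigma/\sqrt n\to\infty$ the point carries asymptotically no information about its cluster.

***Theorem 3.4 (Converse):*** There is $c_1>0$, depending only on the exponents in Assumptions 3 and 4, with the following property. Consider a schedule with $M$ iterations such that

$$\text{(i)}\ \ \max_mp_m\lll p_*\qquad\text{or}\qquad\text{(ii)}\ \ M\le c_1\frac{\log n}{\log\log n}.$$

Then for some $\epsilon>0$, w.o.p., for every $\ell$, every $y_i\in\mathcal Y_\ell$ and every $1\le m\le M$,

$$\cot\phi_m\le n^{-\epsilon}\sigma\sqrt{d/n},\tag{3.5}$$

and the fraction of true neighbors in $\Lambda_m$ is $\pi_\ell+O(n^{-\epsilon})+\tilde O(k_m^{-1/2})$. Moreover, $\mathbb E[\mathrm{TNR}]=\sum_\ell\pi_\ell^2+o(1)$.

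*[Proof]:* See Section IV-E. □

The value $\sum_\ell\pi_\ell^2$ is the rate of random guessing. Case (i) includes OMP and case (ii) includes thresholding. Theorems 3.2 and 3.4 therefore locate the critical batch size at $d\sigma^2$ and determine the necessary order of the number of iterations.

They also settle the comparison of angles in this regime. By (3.4), GOMP reaches $\cot\phi_M\approx B_M\sigma\sqrt{d/n}$ with $B_M\ge\log^{-3}n$. By (3.5), OMP stays below this value by a power of $n$ at every iteration.

Discarding early selections as in Theorem 3.3 does not rescue OMP. Subtracting two lists in Theorem 3.4 shows that its last $k/\log^{O(1)}n$ selections out of $k\ggg1$ are also at chance level.

## IV. Proofs

### A. Preliminaries

In proving statements that hold w.o.p., we let the cluster labels be i.i.d. with law $(\pi_\ell)$. The prescribed cluster sizes then occur with probability at least $(N+1)^{-L}$, so the statements transfer to the original model by conditioning. By a union bound, it suffices to treat one point $y_i\in\mathcal Y_\ell$.

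We multiply all $y_j$ and $r_m$ by $\sqrt d$, which does not affect the selections. The $x_j$ remain unit vectors. Put

$$\nu=\sqrt{p_*/n},\qquad t=\sqrt{\log n},\qquad\lambda=\min(2\sqrt d,\log^{0.6}n).$$

Choose $\delta=n^{-\epsilon}$ with $\epsilon>0$ so small that $B_0$, $\nu^2$, $K/n$ and $K/N$ are at most $\delta^{10}$. Require the same of $p_*/p_1$ or $\max_mp_m/p_*$ whenever that ratio is assumed polynomially small. It follows that $\sigma^{-2}\le\delta^{10}$ and $d/n\le\delta^{10}$.

Let $u$ be the unit vector along $(I-P)y_i$, and write

$$y_j=w_j+\nu g_ju+\nu z_j\quad(j\ne i),\qquad r_m=\rho_m(u+\nu\beta_m+\eta_m),\tag{4.1}$$

where $w_j,\beta_m\in\mathcal W$, and $z_j,\eta_m$ are orthogonal to $\mathcal W$ and $u$. Given $y_i$, all the $w_j,g_j,z_j$ are independent, and $g_j,z_j$ are standard Gaussian. The vectors $w_j$ are centered and $O(1)$-subgaussian. Their covariance on $\mathcal W$ is $\Sigma=\sum_{\ell'}\pi_{\ell'}P_{\ell'}+\nu^2I$, with eigenvalues in $[c_0^2,2]$.

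Iteration $m+1$ ranks the unselected points by the absolute value of the *score*

$$s_m(y_j)=\frac{\langle y_j,r_m\rangle}{\nu\rho_m}=g_j+\langle w_j,\beta_m\rangle+\langle z_j,\eta_m\rangle.\tag{4.2}$$

For an index set $J$, the matrices $Y_J,W_J,Z_J$ and the vector $g_J$ collect the corresponding columns and entries. Let $g_{(k)}$ be the $k$th largest $|g_j|$, and let $\Omega_k$ index the $k$ largest. The set $\Omega_k$ depends only on the noise. A *fresh point* $(w,g,z)$ is an independent copy of $(w_j,g_j,z_j)$.

We use the following Gaussian facts. The function $-\log Q$ has derivative $\varphi(x)/Q(x)=x+O(1/x)$ as $x\to\infty$, and its second derivative lies in $[0,1]$. For $1\le k<k'\lll N$ and $x=O(1/t)$,

$$T(k)\asymp t,\qquad T(k)-T(k')\asymp\frac{\log(k'/k)}t,\qquad\varphi(T(k)+x)=\varphi(T(k))e^{O(t|x|)}\asymp\frac{kt}N.\tag{4.3}$$

***Lemma 4.1:*** Consider $N'\le N$ i.i.d. points.

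(a) Given a class of sets of VC dimension $v$, w.o.p. every set in the class contains $\mu+\tilde O(\sqrt{v\mu}+v)$ points, where $\mu$ is its expected count.

(b) Let $f,s$ be real functions of a point, with $|f|\le\log^3n$ w.o.p. and $\mathbb Ef^2\le n^{O(1)}$. Then w.o.p., simultaneously for all $\tau$, the sum of $f\mathbf 1\{|s|\ge\tau\}$ over the points differs from its mean by $\tilde O\big(\sqrt{N'\Pr\{|s|\ge\tau\}}+1\big)$.

*[Proof]:* See Appendix A. □

***Lemma 4.2:*** The following statements hold w.o.p.

(a) All $|g_j|\le\log n$, and $\|\beta_0/B_0-x_i\|=O(\delta)$.

(b) Whenever $|J|\le2K$, we have $\|Z_J^TZ_J/n-I\|\le\delta^2$ and $\|W_J\|^2\le(d+|J|)\log^2n$.

(c) If $J$ consists of consecutive ranks in the ordering of the $|g_j|$, then it contains $\pi_\ell|J|+\tilde O(\sqrt{|J|})$ true neighbors, and

$$\|W_JW_J^T-|J|\Sigma\|=\tilde O(\sqrt{d|J|}+d),\qquad\|W_Jg_J\|=\tilde O(\sqrt{d|J|}).$$

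(d) For all $m$, we have $\rho_m=\sqrt{p_*}(1+O(\delta))$ and $\|\eta_m\|+\nu\|\beta_m\|\le\delta^2$.

(e) For all $m$ and all $j\notin\Lambda_m$,

$$|\langle w_j,\beta_m\rangle|\le\lambda\|\beta_m\|,\qquad|\langle w_j-\sqrt d\,x_j,\beta_m\rangle|\le\delta\|\beta_m\|,\qquad|\langle z_j,\eta_m\rangle|\le\delta.$$

Given residuals satisfying (d), a fresh point also obeys (e) w.o.p.

*[Proof]:* See Appendix B. □

We work on this event. Part (d) gives

$$\cot\phi_m=(1+O(\delta))\,\nu\|P_\ell\beta_m\|.\tag{4.4}$$

By part (e), for $l\le m$ and $j\notin\Lambda_l$,

$$|s_l(y_j)-g_j|\le\xi_m,\qquad\text{where }\ \xi_m=\lambda\max_{l\le m}\|\beta_l\|+\delta.\tag{4.5}$$

The next lemma is the exact form of the ridge regression in Section II-B.

***Lemma 4.3:*** Let $W,Z,g$ correspond to $\Lambda_m$. Put $A=n(Z^TZ)^{-1}$ and $b_m=WAg$, with $b_0=0$. There is a vector $\gamma_m$ such that

$$\eta_m=-Z\gamma_m,\qquad W\gamma_m=\nu^2\big(\tfrac{\rho_0}{\rho_m}\beta_0-\beta_m\big).\tag{4.6}$$

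Furthermore,

$$(p_*I+WAW^T)\beta_m=p_*\tfrac{\rho_0}{\rho_m}\beta_0-b_m.\tag{4.7}$$

*[Proof]:* Write $r_m=r_0-(\rho_m/\nu)Y_{\Lambda_m}\gamma_m$ and compare components to obtain (4.6). The selected points have score zero, so $g+W^T\beta_m=Z^TZ\gamma_m$. Substituting for $\gamma_m$ in the second identity of (4.6) gives (4.7). □

Let $\mathcal D_m$ be the symmetric difference of $\Lambda_m$ and $\Omega_{k_m}$. Let $\tau_m$ be the smallest value of $|s_{m-1}|$ in batch $m$.

***Lemma 4.4:*** The following statements hold w.o.p.

(a) With $k=k_m$ and $\xi=\xi_{m-1}$, every $j\in\mathcal D_m$ satisfies $\big||g_j|-g_{(k)}\big|\le2\xi$. If $g_{(k)}-g_{(k+1)}>2\xi$, then $\mathcal D_m$ is empty. Also, $g_{(k+1)}-\xi\le\tau_m\le g_{(k)}+3\xi$.

(b) For all $k\le K$ and $0\le\xi\le1/t$, the *shell* $\{j:\big||g_j|-g_{(k)}\big|\le2\xi\}$ has at most $Ckt\xi+\tilde O(1)$ elements.

(c) For $\delta^{-3}\le k\le K$, both $g_{(k)}$ and $g_{(k+1)}$ equal $T(k)+O(\delta)$.

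*[Proof]:* See Appendix C. □

### B. Proof of Theorem 3.1

The signal $\beta_m$ may be much smaller than both the term $\langle z_j,\eta_m\rangle$ in (4.2) and the error $\|A-I\|$. Norm bounds alone therefore cannot evaluate $b_m$. The main step is to compute its increments by conditioning.

Put $\Psi_0=0$ and $\Psi_l=k_l\Gamma(k_l)\Sigma\beta_{l-1}$. Note that $B_m$ grows by a factor of order $\log n$ per step, so $M\le\log n$.

***Lemma 4.5:*** Under the hypotheses of Theorem 3.1, w.o.p. the following holds for each $m<M$. If $\|\beta_l\|\le2B_l$ for all $l\le m$, then

$$b_{m+1}-b_m=\Psi_{m+1}-\Psi_m+O(k_{m+1}t^3\xi_mB_m).\tag{4.8}$$

*[Proof]:* Write $k=k_{m+1}$ and $J=\Lambda_{m+1}\setminus\Lambda_m$. The hypotheses give

$$t\xi_m\le CB_{m+1}\log^{0.1}n+t\delta=o(\theta).\tag{4.9}$$

Lemma 4.4 gives $\tau_l=T(k_l)+O(\xi_m)$ for $l\le m+1$. Also,

$$\sqrt{dk}=kB_0\,\nu\sqrt{p_*/k}\le\delta^{10}kB_0,$$

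so errors of order $\tilde O(\sqrt{dk})$ are absorbed in (4.8).

*(i) The law of the unselected points.* Let $E_l=\{y:|s_{l-1}(y)|\ge\tau_l\}$ and $E_0=\emptyset$. Let $\mathcal F$ record $y_i$ and the indices and vectors of each of the first $m$ batches. The only constraint this record imposes on another point is that it avoid $E_1\cup\dots\cup E_m$. Given $\mathcal F$, the unselected points are thus i.i.d. fresh points conditioned to avoid that union. The bounds already obtained for $\Lambda_m$ and for $\beta_l,\eta_l,\tau_l$ with $l\le m$ depend only on $\mathcal F$, and we fix a record satisfying them.

By (4.3) and (4.9), for $1\le l\le m$,

$$\tau_l-\tau_{l+1}\ge c\theta/t-O(\xi_m)>2\xi_m.$$

A fresh point has $|s_l-s_{l-1}|\le2\xi_m$ w.o.p. Hence $E_1\subset\dots\subset E_{m+1}$, up to sets of superpolynomially small probability. We ignore such sets below, since all integrands have polynomially bounded second moments. Also, $\Pr(E_l)=O(k_l/N)$ by (4.3). In particular, the conditioning event has probability $1-O(\delta)$.

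*(ii) Removing the inverse Gram matrix.* Let $W,Z,g$ correspond to $\Lambda_m$, and let $\Pi$ project onto the range of $Z$. Put

$$H=Z(Z^TZ)^{-1}W^T,\qquad h=Z(Z^TZ)^{-1}g,$$

$$\tilde w_j=w_j-H^Tz_j,\qquad\tilde g_j=g_j-\langle h,z_j\rangle.$$

For $m=0$, take $H,h,\Pi$ to be zero. Lemma 4.2 gives $\|H\|,\|h\|\le1$. Thus $\tilde g_j$ and the coordinates of $\tilde w_j$, in a fixed orthonormal basis of $\mathcal W$, are $O(\log n)$ w.o.p. for all unselected $j$. Block inversion yields

$$b_{m+1}-b_m=n\tilde W_JS^{-1}\tilde g_J,\qquad S=Z_J^T(I-\Pi)Z_J.$$

By (4.6), $\eta_0,\dots,\eta_m$ lie in the range of $\Pi$. So the conditioning in (i), the batch $J$, and the variables $\tilde w_j,\tilde g_j$ involve $z_j$ only through $\Pi z_j$. Given $\mathcal F$ and all $(w_j,g_j,\Pi z_j)$, the matrix $S$ is therefore Wishart with $n'=n-\dim\mathcal W-1-k_m$ degrees of freedom.

For a fixed unit vector $a$, the variable $1/(a^TS^{-1}a)$ is chi-square with $n'-|J|+1$ degrees of freedom. Concentration and polarization show that, for fixed $a,a'$, w.o.p.

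$$n\,a^TS^{-1}a'=\frac{n}{n'-|J|+1}\langle a,a'\rangle+\tilde O(n^{-1/2})\|a\|\|a'\|.$$

Apply this to each of the at most $Ld$ rows of $\tilde W_J$, with $a'=\tilde g_J$. Then apply Lemma 4.1(b), conditionally on $\mathcal F$, to each coordinate of $\sum_{j\in J}\tilde w_j\tilde g_j$. Its uniformity in $\tau$ permits the choice $\tau=\tau_{m+1}$. Together with (i), this gives

$$b_{m+1}-b_m=(1+O(\delta))\,N\,\mathbb E\big[\tilde w\tilde g\,(\mathbf 1_{E_{m+1}}-\mathbf 1_{E_m})\big]+\tilde O(\sqrt{dk}),\tag{4.10}$$

where the expectation is over a fresh point only.

*(iii) The selection bias.* Fix $l\in\{m,m+1\}$ with $l\ge1$, and abbreviate $\beta=\beta_{l-1}$ and $\eta=\eta_{l-1}$. For a fresh point, $\bar g=g+\langle z,\eta\rangle$ is Gaussian with variance $v=1+\|\eta\|^2$. The event $E_l$ depends only on $(w,\bar g)$. Gaussian regression gives

$$\mathbb E[\tilde g\mid\bar g]=\alpha\bar g,\qquad\mathbb E[(H^Tz)\tilde g\mid\bar g]=-H^Th+\alpha(\bar g^2/v-1)H^T\eta,$$

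with $\alpha=(1-\langle h,\eta\rangle)/v=1+O(\delta)$.

Both vectors in the second formula are small *relative to the signal*. First, $H^Th=b_m/n$, and $\|b_m\|=\tilde O(kB_m)$ by (4.7). Second, since $\Lambda_{l-1}\subset\Lambda_m$, (4.6) gives $H^T\eta=-W_{\Lambda_{l-1}}\gamma_{l-1}$, whose norm is $O(\nu^2B_m)$. Both norms are at most $\delta^2B_m$. Consequently,

$$N\big\|\mathbb E[(H^Tz)\tilde g\,\mathbf 1_{E_l}]\big\|=\tilde O(\delta^2kB_m).\tag{4.11}$$

For the main term, put $T=\tau_l/\sqrt v$ and $\mu=\langle w,\beta\rangle/\sqrt v$. Then

$$\mathbb E[\bar g\mathbf 1_{E_l}\mid w]=\sqrt v\,\big(\varphi(T-\mu)-\varphi(T+\mu)\big)=2\sqrt v\,\varphi(T)e^{-\mu^2/2}\sinh(T\mu).$$

Since $|\mu|\le\xi_m$ w.o.p., this equals $2T\varphi(T)\langle w,\beta\rangle(1+O(t\xi_m))$. By (4.3),

$$2NT\varphi(T)=k_l\Gamma(k_l)(1+O(t\xi_m)).$$

Multiply by $\alpha w$ and integrate. To bound the error, use $\mathbb E|\langle w,a\rangle\langle w,\beta\rangle|\le2\|\beta\|$ for unit vectors $a$. We obtain

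$$N\,\mathbb E[w\tilde g\,\mathbf 1_{E_l}]=\Psi_l+O(kt^3\xi_mB_m).\tag{4.12}$$

Equations (4.10)–(4.12) prove the lemma. □

We now prove the theorem by induction. Put $v_m=(-1)^m\beta_m/B_m$, so that $\|v_0-x_i\|=O(\delta)$. Suppose that $\|v_l\|\le2$ for $l\le m<M$, and let $k=k_{m+1}$. The main terms of (4.8) telescope, and its error bounds grow geometrically. Hence

$$b_{m+1}=k\Gamma(k)\Sigma\beta_m+O(kt^3\xi_mB_m).$$

By Lemma 4.4, $\Lambda_{m+1}$ differs from $\Omega_k$ only within a shell of $O(kt\xi_m)$ points. Applying Lemma 4.2(c) to $\Omega_k$ and to this shell, and using $\|A-I\|\le2\delta^2$, we find that the matrix in (4.7) at step $m+1$ is

$$p_*I+WAW^T=k\big(\Sigma+O(t\xi_m)\big).$$

Since $\Gamma(k)\asymp t^2$, equation (4.7) now gives

$$\beta_{m+1}=-\Gamma(k)\big(\beta_m+O(t\xi_mB_m)\big),$$

that is, $\|v_{m+1}-v_m\|\le Ct\xi_m$. Summing with the help of (4.9),

$$\|v_{m+1}-x_i\|\le CB_{m+1}\log^{0.1}n+\tilde O(\delta)=o(1).\tag{4.13}$$

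This closes the induction. In the original scale, $Pr_m=(1+O(\delta))\beta_m/B_0$, so (3.3) follows after decreasing $\epsilon$. Finally, (3.4) follows from (4.4) and $\nu B_m=G_m/\sigma$. □

### C. Proof of Theorem 3.2

*(i) The schedule.* Start with $p=\lceil p_0\rceil$, and let $M$ be the first index with $B_M\ge\log^{-0.4}n$. For $m=O(\log n/\log\log n)$ we have $2^m=n^{o(1)}$ and $\Gamma(k_m)\asymp\log n$. Thus $M$ has the stated size and $B_M=O(\log^{0.6}n)$.

Keep $M$ fixed. By (3.1), doubling $p$ multiplies $B_M$ by

$$\Gamma(2^Mp)/\Gamma(p)=1-\Theta(1/\log\log n).$$

After $O((\log\log n)^2)$ doublings, $B_M\log^{0.4}n\in[1,2]$. We use this $p$. Theorem 3.1 applies with $\theta=1/2$.

*(ii) The last batch.* Fix $\zeta\in(0,1/2)$, and suppose for now that

$$\|P_{\ell'}x_i\|\le1-2\zeta\quad\text{for all }\ell'\ne\ell.\tag{4.14}$$

By (4.13), $B=\|P_\ell\beta_M\|$ is of order $\log^{-0.4}n$, and $\|P_{\ell'}\beta_M\|\le(1-\zeta)B$ for $\ell'\ne\ell$.

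Let $\omega$ be $\sqrt d$ times one coordinate of a uniform unit vector in $\mathbb R^d$. Put

$$F(b,x)=\Pr\{|g+b\omega|\ge x\}=2\,\mathbb EQ(x-b\omega),\qquad\mathcal M(x)=\mathbb Ee^{x\omega}.$$

We have $1+x^2/2\le\mathcal M(x)\le e^{x^2/2}$. For $b\in[0,1]$ and $x\ge0$, we also have $2Q(x)\le F(b,x)\le2e^{-x^2/4}$.

Write $k=k_{M+1}$ and $\tau=\tau_{M+1}$. For $j\notin\Lambda_M$, the score is within $2\delta$ of $g_j+\sqrt d\langle x_j,\beta_M\rangle$. So every point for which this quantity exceeds $\tau+2\delta$ in absolute value belongs to $\Lambda_{M+1}$. For every point of the last batch, its absolute value is at least $\tau-2\delta$.

We count these points cluster by cluster with Lemma 4.1(a). As $\beta_M$ and $\tau$ vary, the relevant sets have VC dimension $O(d)$, and $d\lll k$. This gives

$$NF(B,\tau+2\delta)\le Ck,\qquad N\max_{b\le1}F(b,\tau-2\delta)\ge ck,$$

whence $\tau\asymp t$. It also bounds the number of false neighbors in the last batch by

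$$2N\max_{b\le(1-\zeta)B}F(b,\tau-2\delta)+\tilde O(d).\tag{4.15}$$

Let $a=\varphi(\tau)/Q(\tau)\asymp t$. The bounds on $(\log Q)''$ give, for every real $\mu$,

$$e^{a\mu-\mu^2/2}\le Q(\tau-\mu)/Q(\tau)\le e^{a\mu}.$$

The upper bound and Jensen's inequality show that the maximum in (4.15) is at most $CQ(\tau)\mathcal M(aB)^{1-\zeta}$. The lower bound shows that

$$F(B,\tau+2\delta)\ge cQ(\tau)\,\mathbb E\big[e^{aB\omega}\mathbf 1\{|\omega|\le1/B\}\big]\ge cQ(\tau)\big(\mathcal M(aB)-o(1)\big).$$

Here the omitted part of the expectation is at most $\sqrt2\exp(a^2B^2-1/(4B^2))=o(1)$, by the Cauchy–Schwarz inequality.

Thus (4.15) is at most $Ck\,\mathcal M(aB)^{-\zeta}+\tilde O(d)$. This is $o(k)$, because $aB\asymp\log^{0.1}n$. The earlier batches contain only $k_M=o(k)$ points.

*(iii) Exceptional points.* By the affinity bound, the restriction of $I-P_\ell P_{\ell'}P_\ell$ to $\mathcal S_\ell$ has eigenvalues in $[0,1]$ with mean at least $c_0$. At least $c_0d/2$ of them are therefore at least $c_0/2$. The squared projection of $x_i$ onto their eigenspace has the law of $\chi^2_{d'}/(\chi^2_{d'}+\chi^2_{d-d'})$, where $d'\ge c_0d/2$. It is bounded away from zero in probability, uniformly in $d$. Hence the probability that (4.14) fails tends to zero with $\zeta$, uniformly in $n$. Letting $n\to\infty$ and then $\zeta\to0$ proves the theorem. □

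### D. Proof of Theorem 3.3

Here $M=O(\log n/\log\log n)$ and $B_M=O(\log^{-2}n)$. So $q\le p$, and Theorem 3.1 applies with $\theta=1/M$. Put $k=Mp$, $T=T(k)$, $B=\sqrt d\,B_M$ and $\chi=(-1)^M$. Then $q\asymp kB\ggg1$.

Since $\lambda=2\sqrt d$ is bounded, $\xi_{M-1}=O(B/t^2)$. By Lemma 4.4, a point lies outside $\Lambda_M$ if $|g_j|<T-CB/t^2$, and inside it if $|g_j|>T+CB/t^2$. By (4.13), the points outside $\Lambda_M$ have

$$s_M(y_j)=g_j+\chi B\langle x_j,x_i\rangle+O(B/t^2).$$

For $t^{-3/2}\le\kappa\le c_0/5$, call $j$ *$\kappa$-good* for $i$ if

$$\chi g_j\in[T-2\kappa B,\ T-\kappa B]\quad\text{and}\quad\langle x_j,x_i\rangle\ge1-\kappa.\tag{4.16}$$

Such a point lies outside $\Lambda_M$, and its absolute score is at least $T+B(1-3\kappa-O(t^{-2}))$. Any $j'\notin\Lambda_M$ whose absolute score is at least as large must satisfy

$$|\langle x_{j'},x_i\rangle|\ge1-4\kappa,\qquad\big||g_{j'}|-T\big|\le4\kappa B.\tag{4.17}$$

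*(i) No false edges.* Take $\kappa=c_0/5$. By (4.3) and Lemma 4.1, there are at least $cktB>q$ good points. The $q$ strongest selections therefore satisfy (4.17). Since $1-4\kappa>1-c_0$, they are all true neighbors.

*(ii) Connectivity.* Take $\kappa=t^{-3/2}$. Only $O(ktB\kappa)=o(q)$ points satisfy the second condition in (4.17). Hence every $\kappa$-good point is joined to $i$. We use the following lemma.

***Lemma 4.6:*** Let $a_1,\dots,a_{N'}$, with $N'\le n^{O(1)}$, be independent standard Gaussian vectors of dimension at least $n/2$. Let $I\subset[-\log n,\log n]$ be an interval of Gaussian measure $\varrho$, where $N'\varrho\ggg1$. Join $i$ and $j$ if $\langle a_j,a_i/\|a_i\|\rangle\in I$. The resulting graph is connected w.o.p.

*[Proof]:* See Appendix D. □

Let $r=\sqrt{\kappa/2}$. By Lemma 4.1, w.o.p. every cap of radius $r/3$ on the unit sphere of $\mathcal S_\ell$ contains at least $N/\log^{O(1)}n$ signal vectors. Condition on the signal vectors, and consider a cap of radius $r$ centered at one of them.

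Any two points of this cap satisfy the second condition in (4.16). The first condition defines the graph of Lemma 4.6, with $a_j=(I-P)y_j/\nu$ and $\varrho\asymp ktB\kappa/N$. Since $N'\varrho\ge k/\log^{O(1)}n$, the points of each such cap lie in one component w.o.p.

The sphere is connected because $d\ge2$. Any two signal vectors on it are therefore linked by a chain of signal vectors with steps of length at most $r$. Thus $\mathcal Y_\ell$ is connected. □

### E. Proof of Theorem 3.4

We first show that a list close to $\Omega_k$ leaves little signal in the residual. Precisely, for $k=k_m$ and $f\le\log^{-3}n$,

$$|\mathcal D_m|\le fk+\tilde O(1)\quad\Longrightarrow\quad\|\beta_m\|\le C(f\log^2n+\delta).\tag{4.18}$$

Apply Lemma 4.2(c) to $\Omega_k$, and Lemma 4.2(a),(b) to $\mathcal D_m$ and $\Lambda_m$. In the notation of Lemma 4.3, this gives

$$WW^T\succeq(ck-\tilde O(d))I,\qquad\|b_m\|\le Cfk\log^2n+\tilde O(\sqrt{dk}+d+\delta^2k).$$

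Since $d\lll p_*$, the matrix in (4.7) is at least $c(p_*+k)I$. Now (4.18) follows from $\sqrt{dk}+d\le2(p_*+k)/\sigma$.

We next prove that $\xi_M\le\delta^{1/3}$ in both cases.

*Case (ii): few iterations.* We have $\xi_0\le2\delta$. As long as $\xi_{m-1}\le\delta^{1/3}$, Lemma 4.4 allows $f=Ct\xi_{m-1}$ in (4.18). Hence $\xi_m\le\xi_{m-1}\log^4n$. With $c_1=\epsilon/8$, induction gives $\xi_M\le2\sqrt\delta\le\delta^{1/3}$.

*Case (i): small batches.* If $k_m\le d\delta^{-4}$, then (4.7) and Lemma 4.2 directly give

$$\|\beta_m\|\le2B_0+\tilde O(d\delta^{-4})/p_*\le\delta.$$

For longer lists we compare two estimates of the energy removed from the residual. Order the selected points by iteration, and within a batch by decreasing absolute score. Let $a_h$ be the absolute score of the $h$th point at the time of its selection. We claim that

$$a_h\ge g_{(h)}-O(\delta)\qquad\text{for }h\ge d\delta^{-3}.\tag{4.19}$$

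Indeed, $\Pr\{|g+\mu|\ge x\}\ge2Q(x)$ for every shift $\mu$. By Lemma 4.1(a), simultaneously for all $\beta\in\mathcal W$, at least $h$ points satisfy

$$|g_j+\langle w_j,\beta\rangle|\ge T((1+\delta)h)\ge T(h)-\delta.$$

Suppose the $h$th selection is in batch $l$, and take $\beta=\beta_{l-1}$. At least $h-k_{l-1}$ of these points are still available. Their absolute scores are at least $T(h)-2\delta$, so Lemma 4.4(c) gives (4.19).

The restriction on the batch size now enters. For every batch $J$,

$$\|Y_J\|^2\le\nu^2\|Z_J\|^2+\nu^2\|g_J\|^2+\|W_J\|^2\le p_*(1+\delta^2)+\tilde O(d+|J|)\le p_*(1+\delta).$$

Iteration $l$ removes at least the energy of $r_{l-1}$ in the span of its batch $J$. Therefore

$$\|r_{l-1}\|^2-\|r_l\|^2\ge\frac{\|Y_J^Tr_{l-1}\|^2}{\|Y_J\|^2}\ge(1-O(\delta))\,\nu^2\sum_{h=k_{l-1}+1}^{k_l}a_h^2.$$

For $k=k_m\ge d\delta^{-4}$, summation and (4.19) yield

$$\|r_0\|^2-\|r_m\|^2\ge\nu^2\Big(\sum_{j\in\Omega_k}g_j^2-\tilde O(\delta k)\Big).$$

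On the other hand, $Y_{\Lambda_m}^TY_{\Lambda_m}\succeq p_*(1-\delta^2)I$ by Lemma 4.2(b), and so

$$\|r_0\|^2-\|r_m\|^2\le\frac{\|Y_{\Lambda_m}^Tr_0\|^2}{p_*(1-\delta^2)}\le\nu^2\Big(\sum_{j\in\Lambda_m}g_j^2+\tilde O(\delta k)\Big).$$

As $\Omega_k$ and $\Lambda_m$ have equal size, we conclude that

$$\sum_{j\in\mathcal D_m}|g_j^2-g_{(k)}^2|=\sum_{j\in\Omega_k}g_j^2-\sum_{j\in\Lambda_m}g_j^2=\tilde O(\delta k).$$

Since $g_{(k)}\ge1$, at most $\tilde O(\sqrt\delta\,k)$ elements of $\mathcal D_m$ satisfy $\big||g_j|-g_{(k)}\big|>\sqrt\delta$. Lemma 4.4(b) gives the same bound for the remaining elements. By (4.18), $\|\beta_m\|=\tilde O(\sqrt\delta)$. Hence $\xi_M\le\delta^{1/3}$.

*Completion of the proof.* Inequality (3.5) now follows from (4.4), with a smaller $\epsilon$. Lemma 4.4 gives $|\mathcal D_m|\le Ck_mt\delta^{1/3}+\tilde O(1)$. Together with Lemma 4.2(c), this proves the formula for the fraction of true neighbors. It also gives the expected TNR when $K\ge\delta^{-1/4}$.

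Finally, let $K<\delta^{-1/4}$. Given $g_{(K+1)}=x\le\log n$, the $K$ larger values are i.i.d. copies of $|g|$ conditioned to exceed $x$. One of them is within $2\delta^{1/3}$ of $x$ with probability $O(K\delta^{1/3}\log n)=o(1)$. By Lemma 4.4(a), $\Lambda_M=\Omega_K$ with probability $1-o(1)$. The set $\Omega_K$ is a uniformly random $K$-subset of the other points, which completes the proof. □

## V. Conclusion

In heavy noise, the batch size decides whether greedy neighbor selection works at all. Batches above $d\sigma^2$ make the projection overshoot, and repeated overshooting amplifies the signal until true neighbors stand out. Both large batches and order $\log n/\log\log n$ iterations are needed, so GOMP succeeds where its two extreme cases, OMP and thresholding, fail.

The results are asymptotic, and some convergence rates are only logarithmic. They use schedules computed from $(n,N,d,\sigma)$ in place of the stopping rule of [1]. Data-driven schedules, a growing number of subspaces, and the comparison of AoDs at bounded noise are not covered here.

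## Appendix

### A. Proof of Lemma 4.1

The relative Vapnik–Chervonenkis inequalities [16, Thm. 5.1] state that, with probability at least $1-2\alpha$, the count $X$ and expected count $\mu$ of every set in the class satisfy

$$|X-\mu|\le2\sqrt{\max(X,\mu)\,\big(v\log(2N'+1)+\log(4/\alpha)\big)}.$$

Taking $\alpha=e^{-\log^2n}$ proves (a).

For (b), apply (a) to the sets $\{\pm f>a,\ |s|\ge\tau\}$, which form a class of bounded VC dimension, and integrate over $0\le a\le\log^3n$. Larger values of $|f|$ are absent from the sample w.o.p. By the Cauchy–Schwarz inequality, they contribute $o(1)$ to the mean. □

### B. Proof of Lemma 4.2

Gaussian concentration gives (a) and $\rho_0=\sqrt{p_*}(1+O(\delta))$.

We use the following bound [17, Thm. 4.6.1]. If $v_1,\dots,v_a\in\mathbb R^b$ are independent, centered, isotropic and $O(1)$-subgaussian, then with probability at least $1-2e^{-s}$,

$$\Big\|\sum_jv_jv_j^T-aI\Big\|\le C\big(\sqrt{a(b+s)}+b+s\big).$$

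For (b), apply it to the rows of $Z_J$ and to the vectors $\Sigma^{-1/2}w_j$, with $s=|J|\log^{3/2}n$. Then take a union bound over $J$.

For (c), condition on all $g_j$. There are at most $N^2$ relevant sets $J$, and they are independent of the labels and the $w_j$. The same bound with $s=\log^2n$ gives the covariance estimate. Hoeffding's inequality gives the label count and, coordinate by coordinate, the bound on $W_Jg_J$.

Next, let $r_m^{[j]}$ be the residual when GOMP is run without $y_j$. Given $y_i$, it is independent of $y_j$, and it equals $r_m$ whenever $j\notin\Lambda_m$. For any vector $a$ independent of $y_j$, subgaussian tails and the bound $\|w_j\|\le2\sqrt d$ give, w.o.p.,

$$|\langle w_j,a\rangle|\le\lambda\|a\|,\qquad|\langle w_j-\sqrt d\,x_j,a\rangle|\le\delta\|a\|,\qquad|\langle z_j,a\rangle|\le\|a\|\log n.$$

Apply these bounds to the components of $r_m^{[j]}$, for all $j$ and $m$. They imply (e) once (d) is known, and they apply equally to a fresh point.

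The case $m=0$ already gives $|s_0(y_j)|\le2\log n$. By (b), the least singular value of $Y_{\Lambda_m}$ is at least $\nu\sqrt{n/2}$. Hence

$$\|r_0-r_m\|\le\frac{\|Y_{\Lambda_m}^Tr_0\|}{\nu\sqrt{n/2}}\le3\rho_0\sqrt{K/n}\,\log n\le\delta^3\rho_0,$$

which proves (d). □

### C. Proof of Lemma 4.4

The sets $\Lambda_m\setminus\Omega_k$ and $\Omega_k\setminus\Lambda_m$ have equal size. Take $j$ in the first and $j'$ in the second. The point $j$ was preferred to $j'$ in some iteration, so $|g_j|\ge|g_{j'}|-2\xi$ by (4.5). Since $|g_j|\le g_{(k+1)}\le g_{(k)}\le|g_{j'}|$, the first two claims of (a) follow.

Some point outside $\Lambda_m$ has $|g_j|\ge g_{(k+1)}$, so $\tau_m\ge g_{(k+1)}-\xi$. Some point of $\Lambda_m$ has $|g_j|\le g_{(k)}$. If it is in batch $m$, then $\tau_m\le g_{(k)}+\xi$. Otherwise it was preferred to every member of batch $m$, and $\tau_m\le g_{(k)}+3\xi$.

Lemma 4.1(a), applied to intervals, and (4.3) give $g_{(k)}=T(k)+\tilde O(k^{-1/2})$ for $k\ge k'=\lceil\log^Cn\rceil$, with $C$ large. This proves (c). For such $k$ the error is $O(1/t)$, so (4.3) and Lemma 4.1(a) also give (b). For $k<k'$, the shell lies in $\{|g_j|\ge T(k')-O(1/t)\}$, which contains $\tilde O(1)$ points. □

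### D. Proof of Lemma 4.6

Let $N'\varrho\ge n^{2c}$. Fix an integer $R$ with $n^{c(R-2)}\ge N'$, and split the vertices into $R$ layers of nearly equal size. Choose a starting vertex $v$ and remove it from its layer. Let $V_0=\{v\}$. Let $V_l$ consist of the vertices $j$ in layer $l$ such that $\langle a_j,a_i/\|a_i\|\rangle\in I$ for some $i\in V_{l-1}$. Put $x_l=\varrho|V_l|$.

Reveal the layers in order. W.o.p. the directions already revealed have pairwise inner products at most $(\log n)/\sqrt n$ in absolute value. The projections of a new vector on two of them then have a joint density that is $1+o(1)$ times the product density on $I\times I$.

The number of links from $V_{l-1}$ to a new vertex therefore has mean $x_{l-1}$ and second moment at most $x_{l-1}+(1+o(1))x_{l-1}^2$. The second moment method and Chernoff's inequality give, w.o.p.,

$$|V_l|\ge(1-o(1))\frac{N'}R\cdot\frac{x_{l-1}}{1+x_{l-1}}.$$

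Chernoff's inequality applies because the right side is at least $N'\varrho/(3R)$.

It follows that $x_l\ge n^c\min(x_{l-1},1)$. As $x_0=\varrho\ge1/N'$, we obtain $x_{R-1}\ge n^c$. So $V_R$ contains more than half of the last layer. This holds w.o.p. for every starting vertex, and hence any two vertices are connected. □

## References

[1] J.-Y. Wu, L.-C. Huang, W.-H. Li, C.-H. Liu, and R.-H. Gau, "Greedier is better: Selecting multiple neighbors per iteration for sparse subspace clustering," arXiv:2204.02572, 2022.

[2] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[3] E. L. Dyer, A. C. Sankaranarayanan, and R. G. Baraniuk, "Greedy feature selection for subspace clustering," *J. Mach. Learn. Res.*, 2013.

[4] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, 2015.

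[5] J. Wang, S. Kwon, and B. Shim, "Generalized orthogonal matching pursuit," *IEEE Trans. Signal Process.*, 2012.

[6] J.-Y. Wu, W.-H. Li, L.-C. Huang, Y.-P. Lin, C.-H. Liu, and R.-H. Gau, "Provable noisy sparse subspace clustering using greedy neighbor selection: A coherence-based perspective," arXiv:2002.00401, 2020.

[7] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, 2012.

[8] M. Tschannen and H. Bölcskei, "Noisy subspace clustering via matching pursuits," *IEEE Trans. Inf. Theory*, 2018.

[9] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès, "Robust subspace clustering," *Ann. Statist.*, 2014.

[10] Y.-X. Wang and H. Xu, "Noisy sparse subspace clustering," *J. Mach. Learn. Res.*, 2016.

[11] S. Vempala and G. Wang, "A spectral algorithm for learning mixture models," *J. Comput. Syst. Sci.*, 2004.

[12] H. Liu, P. Wang, and L. Balzano, "A concentration inequality for the covariance matrix of an arbitrary subset of random vectors," arXiv:2606.24766, 2026.

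[13] K. Pearson, "On the influence of natural selection on the variability and correlation of organs," *Phil. Trans. R. Soc. A*, 1903.

[14] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2007.

[15] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[16] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, 2005.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
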